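\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\ch}{\mathrm{CH}}
\newcommand{\sh}{\mathrm{SH}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Cycles, Regresses and Maximal Strategy Sets\\ in Totally-Ordered-Time Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic games with an arbitrary set of players, at least two actions per player, and totally ordered time with a first element. A reaction relation lists which changes in one player's path may cause which changes in another's. We prove that all tuples of traceable strategies obeying such a relation induce a unique complete history in every subgame if and only if the relation has neither a cycle nor an infinite regress through distinct players. This strictly extends the theorem of Kawamori (2022) and answers his question about weaker axioms. With finitely many players, it yields strategy sets to which no strategy can be added. If time is also order-complete, these sets cover every restriction that guarantees unique histories, admits the constant strategies, and is invariant under renamings of actions that may depend on the player's own past. With infinitely many players and order-complete time that is not well ordered, no maximal restriction admits all open-loop strategies.
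\end{abstract}

\noindent\textbf{Keywords:} totally-ordered-time game; instantaneous reaction; maximal strategy set; infinitely many players

\noindent\textbf{JEL classification codes:} C72; C73

\section{Introduction}

When time is not well ordered, play cannot be computed from strategies by recursion. A strategy tuple may then be consistent with several complete histories or with none, and its payoffs are undefined. We call a restriction on the players' strategies \emph{well posed} if every tuple that it admits induces exactly one complete history in every subgame.

Various well-posed restrictions are known. \cite{Bergin1993} require inertia, and \cite{Kamada2023} require traceability and frictionality. \cite{Kawamori2022} unified the deterministic versions of these requirements for finitely many players and order-complete time. His theorem uses three axioms: traceability, well-orderedness of the intervals on which a player's action is constant, and uniqueness of that player's path on a short initial interval. He asked whether natural weaker axioms suffice.

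This paper keeps traceability and replaces the other two axioms by one. The new axiom says that a change in a player's path must have a cause in some opponent's path. The permitted pairs of causes and effects form a \emph{reaction relation}, which may allow instantaneous reactions. Theorem \ref{thm:main} shows that the resulting restriction is well posed exactly when the relation has no cycle and no infinite regress through distinct players. The set of players is arbitrary, and time is any totally ordered set with a minimum. For example, suppose that time is continuous and that players react to their neighbors in a network, but never instantaneously. Then all tuples determine play if and only if the network has no infinite path of observation.

Our axioms are strictly weaker than Kawamori's, and we also determine how far such a weakening can go. With finitely many players, rank the players at each instant and let each react instantaneously only to those ranked earlier. The resulting restriction is well posed, and adding any strategy to it destroys this property. If time is order-complete, every well-posed restriction that admits the constant strategies and is invariant under renaming actions, in the sense of Definition \ref{def:neutral}, lies in one of these (Theorem \ref{thm:finite}). With infinitely many players and order-complete time that is not well ordered, every well-posed restriction admitting all open-loop strategies can be enlarged (Theorem \ref{thm:core}).

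Two earlier lines of work are close to ours. The search for maximal strategy sets goes back to \cite{Stinchcombe1992}, who used a different model. For finitely many players, the sufficiency half of Theorem \ref{thm:main} can also be derived from the ultrametric fixed-point theorem of \cite{Priess1993}. Our contributions are the criterion for arbitrary sets of players, its necessity, and the results on maximality. Like Kawamori, we treat deterministic games only.

Section \ref{sec:model} sets up the game, and Section \ref{sec:results} states the theorems. Section \ref{sec:literature} compares them with earlier work, and Section \ref{sec:conclusion} closes with an open problem. Proofs are collected in the Appendix. They use the axiom of choice.

\section{Model}\label{sec:model}

A game consists of the following objects. Payoffs play no role and are omitted.
\begin{itemize}
\item A nonempty set $N$ of players, of any cardinality.
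\item A totally ordered set $T$ of times with a minimum $0$.
\item For each $i\in N$, a set $A_i$ of at least two actions.
\end{itemize}
We call $T$ \emph{complete} if each of its nonempty subsets has an infimum. \cite{Kawamori2022} assumes that $N$ is finite and $T$ is complete. We assume these only where stated. He also allows players with one action, who can be deleted without affecting play.

The following notation is essentially his.
\begin{itemize}
\item $T_{<t}:=\{s\in T:s<t\}$, and similarly for $\le$, $\ge$ and $>$.
\item $H_i:=A_i^T$ is the set of \emph{paths} of player $i$, and $H:=\prod_{i\in N}H_i$ is the set of \emph{complete histories}. The restriction of $h\in H$ to $T_{<t}$ is written $h^t$.
\item A \emph{strategy} $\sigma_i$ assigns an action $\sigma_i^t(h)\in A_i$ to each $(t,h)\in T\times H$, and this action depends on $h$ only through $h^t$. The set of strategies of $i$ is $\Sigma_i$.
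\item $\sh^t(h):=\{g\in H:g^t=h^t\}$ and $\sh_i^t(h):=\{g\in\sh^t(h):g_{-i}=h_{-i}\}$.
\item $\ch_i^t(\sigma_i):=\{h\in H:h_i(s)=\sigma_i^s(h)\text{ for all }s\ge t\}$. For a tuple $\sigma$, the set of \emph{$t$-consistent} histories is $\ch^t(\sigma):=\bigcap_{i}\ch_i^t(\sigma_i)$.
\end{itemize}
A strategy is \emph{open-loop} if there is $x\in H_i$ with $\sigma_i^t(h)=x(t)$ for all $t$ and $h$. It is \emph{constant} if this path $x$ is constant.

We also need notation for the point at which two paths part.
\begin{itemize}
\item A \emph{cut} is a set $c\subseteq T$ such that $s\le t\in c$ implies $s\in c$. Cuts are totally ordered by inclusion, for which we write $\le$ and $<$.
\item A cut $c$ is a \emph{limit cut} if $T\setminus c$ is nonempty and has no minimum.
\item For $x,y\in H_i$, $\delta(x,y)$ is the largest cut on which $x$ and $y$ agree. In particular, $\delta(x,y)=T$ if and only if $x=y$.
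\item An \emph{event} is a pair $(i,c)$ of a player and a cut $c\ne T$. It stands for a change in the path of $i$ that begins where $c$ ends.
\end{itemize}
If $T=[0,\infty)$, the cut $[0,s)$ describes a change at time $s$, and the limit cut $[0,s]$ describes a change immediately after $s$.

\section{Results}\label{sec:results}

Definition \ref{def:wellposed} names the property that we want strategy sets to have.
\begin{definition}\label{def:wellposed}
A \emph{restriction} is a product $\Gamma=\prod_i\Gamma_i$ of nonempty sets $\Gamma_i\subseteq\Sigma_i$. It \emph{admits} the strategies in these sets. It is \emph{well posed} if $\sh^t(h)\cap\ch^t(\sigma)$ is a singleton for all $\sigma\in\Gamma$, $t\in T$ and $h\in H$. It is \emph{maximal} if it is well posed and no strictly larger restriction is well posed.
\end{definition}

Axiom \ref{ax:trace} asks that a player be able to follow the strategy against any fixed paths of the opponents. It is the traceability of \cite{Kamada2023}, in the form used by \cite{Kawamori2022}.
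\begin{axiom}\label{ax:trace}
For all $t\in T$ and $h\in H$, $\sh_i^t(h)\cap\ch_i^t(\sigma_i)\ne\emptyset$.
\end{axiom}

In Definition \ref{def:relation}, $(j,d)\prec(i,c)$ means that a change by $j$ at $d$ is allowed to cause a change by $i$ at $c$. The first condition says that effects do not precede causes. The second says that a permitted reaction stays permitted when more time is available for it.
\begin{definition}\label{def:relation}
A \emph{reaction relation} is a binary relation $\prec$ on events, not necessarily transitive, such that $(j,d)\prec(i,c)$ implies the following.
\begin{itemize}
\item[(R1)] $j\ne i$, and either $d<c$, or $d=c$ and this cut is a limit cut.
\item[(R2)] $(j,d')\prec(i,c')$ for all cuts $d',c'$ with $d'\le d$ and $c\le c'<T$.
\end{itemize}
A \emph{cycle} is a sequence of events $\alpha_0\succ\alpha_1\succ\dots\succ\alpha_n=\alpha_0$ with $n\ge1$. A \emph{regress} is an infinite sequence $\alpha_0\succ\alpha_1\succ\cdots$ of events whose players are pairwise distinct.
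\end{definition}
A relation without cycles and regresses may still have infinite descending sequences. For instance, two players may be allowed to answer each other with arbitrarily short lags.

Axiom \ref{ax:cause} requires a permitted cause for each change in the path of $i$.
\begin{axiom}\label{ax:cause}
For all $t\in T$ and $h,g\in\ch_i^t(\sigma_i)$ with $h^t=g^t$ and $h_i\ne g_i$, there is $j\in N$ such that $h_j\ne g_j$ and
\[
(j,\delta(h_j,g_j))\prec(i,\delta(h_i,g_i)).
\]
\end{axiom}
Let $\Sigma_i^\prec$ be the set of $\sigma_i\in\Sigma_i$ satisfying Axioms \ref{ax:trace} and \ref{ax:cause}, and let $\Sigma^\prec:=\prod_i\Sigma_i^\prec$. This restriction admits all open-loop strategies, since Axiom \ref{ax:cause} is vacuous for them.

Theorem \ref{thm:main} identifies the reaction relations under which strategies determine play.
\begin{theorem}\label{thm:main}
For any reaction relation $\prec$, the following are equivalent.
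\begin{enumerate}[(i)]
\item $\Sigma^\prec$ is well posed.
\item Each $\sigma\in\Sigma^\prec$ has at most one $0$-consistent history.
\item $\prec$ has no cycle and no regress.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:main}.
\end{proof}

Define $(j,d)\prec^*(i,c)$ by $j\ne i$ and $d<c$, and write $\Sigma^*$ for the corresponding restriction. It permits every reaction that is not instantaneous, with no lower bound on lags.

A \emph{network} gives each player $i$ a set $O_i\subseteq N\setminus\{i\}$ of observed players. A strategy of $i$ is \emph{local} if it depends only on the paths of the players in $O_i\cup\{i\}$. A \emph{ray} is an infinite sequence of distinct players with $i_{n+1}\in O_{i_n}$ for all $n$. Corollary \ref{cor:network} shows that rays are the only obstacle in a network. The sets $O_i$ may be infinite, and observation may be mutual.
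\begin{corollary}\label{cor:network}
Suppose that $T$ is not well ordered. The local strategies admitted by $\Sigma^*$ form a well-posed restriction if and only if the network has no ray.
\end{corollary}
\begin{proof}
The proof is in Appendix \ref{app:network}.
\end{proof}

A \emph{ranking} $\rho$ assigns a strict total order $<_c$ on $N$ to each limit cut $c$. Define $(j,d)\prec_\rho(i,c)$ to mean that either $(j,d)\prec^*(i,c)$, or $d=c$ is a limit cut and $j<_ci$. This is a reaction relation, and we write $\Sigma^\rho$ for its restriction. For example, if $j$ always precedes $i$, then $i$ may play the grim trigger ``defect at $t$ if and only if $j$ has defected before $t$''.

Definition \ref{def:neutral} expresses that a restriction does not depend on the names of actions or of players.
\begin{definition}\label{def:neutral}
A \emph{renaming} is a family $\phi=(\phi_j)_{j\in N}$ of bijections $\phi_j:H_j\to H_j$ that preserve $\delta$. Thus $\phi_j(x)(s)$ is the image of $x(s)$ under a permutation of $A_j$ that depends only on $s$ and on $x$ before $s$. The renamed strategy $\phi\sigma_i$ is determined by
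\[
\phi_i(h_i)(s)=(\phi\sigma_i)^s(\phi(h))\iff h_i(s)=\sigma_i^s(h)\qquad(s\in T,\ h\in H).
\]
A restriction $\Gamma$ is \emph{neutral} if each $\Gamma_i$ is closed under renamings.

If all action sets are equal, a permutation $\pi$ of $N$ acts on $H$ by $(\pi h)_{\pi(j)}=h_j$. Then $\Gamma$ is \emph{anonymous} if, for all $\pi$, $i$ and $\sigma_i\in\Gamma_i$, the strategy $(s,\pi h)\mapsto\sigma_i^s(h)$ belongs to $\Gamma_{\pi(i)}$.
\end{definition}

Theorem \ref{thm:finite} describes the weakest restrictions for finitely many players. Maximality in part (a) is among all restrictions, neutral or not.
\begin{theorem}\label{thm:finite}
Suppose that $N$ is finite.
\begin{enumerate}[(a)]
\item For every ranking $\rho$, $\Sigma^\rho$ is neutral and maximal.
\item Let $T$ be complete, and let $\Gamma$ be a neutral restriction admitting the constant strategies. Then $\Gamma$ is well posed if and only if $\Gamma\subseteq\Sigma^\rho$ for some ranking $\rho$.
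\item In the setting of (b), suppose also that the action sets are equal and $\Gamma$ is anonymous. Then $\Gamma$ is well posed if and only if $\Gamma\subseteq\Sigma^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:finite}.
\end{proof}

Theorem \ref{thm:core} makes no symmetry assumption. It singles out $\Sigma^*$, and it shows that maximality is in general unattainable with infinitely many players.
\begin{theorem}\label{thm:core}
Suppose that $T$ is complete. Let $\mathcal M$ be the set of maximal restrictions that admit all open-loop strategies.
\begin{enumerate}[(a)]
\item Every member of $\mathcal M$ contains $\Sigma^*$. If $N$ is finite, $\bigcap\mathcal M=\Sigma^*$.
\item $\mathcal M\ne\emptyset$ if and only if $N$ is finite or $T$ is well ordered.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:core}.
\end{proof}

\section{Relationship with literature}\label{sec:literature}

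Besides traceability, \cite{Kawamori2022} imposes the following two axioms.
\begin{axiom}\label{ax:wo}
For all $t\in T$ and $h\in\ch_i^t(\sigma_i)$, the maximal connected subsets of $T_{\ge t}$ on which $h_i$ is constant are well ordered by time.
\end{axiom}
\begin{axiom}\label{ax:iu}
For all $t$ with $T_{>t}\ne\emptyset$ and all $h,g\in\ch_i^t(\sigma_i)$ with $h^t=g^t$, there is $r>t$ such that $h_i$ and $g_i$ agree on $[t,r)$.
\end{axiom}
His theorem says that Axioms \ref{ax:trace}, \ref{ax:wo} and \ref{ax:iu} guarantee a unique consistent history in each subgame when $N$ is finite and $T$ is complete. He derives these axioms from inertia, and also from traceability together with frictionality.

Proposition \ref{prop:weaker} places all these strategies in $\Sigma^*$, without using Axiom \ref{ax:wo}. The relation $\prec^*$ has no cycle, and it has no regress when $N$ is finite. So Theorem \ref{thm:main} implies Kawamori's theorem.
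\begin{proposition}\label{prop:weaker}
If $T$ is complete and $\sigma_i$ satisfies Axioms \ref{ax:trace} and \ref{ax:iu}, then $\sigma_i\in\Sigma_i^*$.
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:weaker}.
\end{proof}

Proposition \ref{prop:strict} shows that this inclusion is strict, and that his axioms alone cannot handle infinitely many players.
\begin{proposition}\label{prop:strict}
Let $T=[0,\infty)$.
\begin{enumerate}[(a)]
\item If $|N|\ge2$, each $\Sigma_i^*$ contains a strategy violating both Axiom \ref{ax:wo} and Axiom \ref{ax:iu}.
\item If $N$ is infinite, some tuple of strategies satisfying Axioms \ref{ax:trace}, \ref{ax:wo} and \ref{ax:iu} has two $0$-consistent histories.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:strict}.
\end{proof}

\cite{Stinchcombe1992} constructs maximal strategy sets in real time, with histories generated by well-ordered sequences of action changes. \cite{Alos2015} build the necessary conditions into an extensive form. Here every function of time is a path. The models differ, and we do not claim that Theorem \ref{thm:finite} contains their results. Indeterminacy of play has also appeared recently in hat-guessing games \citep{Hegedus2026}.

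The function $\delta$ is the usual generalized ultrametric on timed signals. A strictly contracting self-map of a spherically complete ultrametric space has exactly one fixed point \citep{Priess1993}. \cite{Naundorf2000} and \cite{Matsikoudis2013} prove versions for signals. For finite $N$, this theorem yields the well-posedness of $\Sigma^*$, and also that of $\Sigma^\rho$ once the distance is refined by the ranking. Conditions on feedback cycles in finite networks are likewise familiar \citep{Zhou2008}.

For infinite $N$, the players' joint response need not be strictly contracting, even without instantaneous reactions or regresses. Suppose that the players form disjoint pairs, and that in pair $n$ one member switches action at time $2/n$ if the other switched at $1/n$. Then a change of history beginning immediately after $0$ produces a change of responses beginning immediately after $0$.

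Our existence proof combines two known ideas. One is the use of minimal invariant balls in ultrametric fixed-point theory. The other is the elimination of one party at a time, by which \cite{Baumeler2020} show that uniqueness under all interventions implies existence in static systems with finitely many parties. The additional step is Lemma \ref{lem:descent}, which turns a failure of existence into a regress.

\section{Conclusion}\label{sec:conclusion}

For traceable strategies governed by a reaction relation, cycles and regresses are the only reasons why play can be undetermined. In Kawamori's setting, rankings give restrictions that cannot be weakened at all, and these cover every well-posed neutral restriction admitting the constant strategies.

We have not classified the well-posed neutral restrictions for infinitely many players. There a player may respond to an infinite group although no single member is the cause, and Axiom \ref{ax:cause} does not describe such responses exactly.

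\appendix
\section*{Appendix}

For paths $x,y,z$ of one player,
\[
\delta(x,z)\ge\min\{\delta(x,y),\delta(y,z)\},
\]
with equality if the two cuts on the right differ. We use this without mention. Since $|A_i|\ge2$, every cut equals $\delta(x,y)$ for some $x,y\in H_i$.

A \emph{ball} is a nonempty set $C\subseteq H_i$ such that $x,y\in C$ and $\delta(x,z)\ge\delta(x,y)$ imply $z\in C$. Singletons are balls, and so are nonempty intersections of balls. If $U$ is an upward closed set of cuts containing $T$, then $\delta(x,y)\in U$ defines an equivalence relation on $H_i$. We call it a \emph{threshold equivalence}. Its classes are balls.

\section{Lemmas}

\begin{lemma}\label{lem:balls}
\begin{enumerate}[(a)]
\item The intersection of a nonempty chain of balls is a ball.
\item If $C$ is a ball and $\approx$ is a threshold equivalence, then $\{z:z\approx x\text{ for some }x\in C\}$ is a ball.
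\end{enumerate}
\end{lemma}
\begin{proof}
(a) We only need to show that the intersection is nonempty, and we may assume that the chain has no smallest member. For a ball $C$, let $c(C)$ be the largest cut on which all its members agree. The common restrictions to these cuts are compatible along the chain. Hence some path $z$ agrees with the members of $C$ on $c(C)$ for every $C$ in the chain.

Given $C$ in the chain, take $C'\subsetneq C$ in the chain, $x\in C'$ and $y\in C\setminus C'$. Since $C'$ is a ball, $\delta(x,y)<\delta(x,x')$ for all $x'\in C'$. Hence $\delta(x,y)\le c(C')\le\delta(x,z)$, and so $z\in C$.

(b) If $C$ lies in one class, the set is that class. Otherwise, for each $x\in C$ there is $y\in C$ with $y\not\approx x$. Every $z\approx x$ then satisfies $\delta(x,z)>\delta(x,y)$ and belongs to $C$. So the set is $C$.
\end{proof}

\begin{lemma}\label{lem:trigger}
Let $\prec$ be a reaction relation with $(j,d)\prec(i,c)$. Let $h,g\in H$ satisfy $\delta(h_j,g_j)=d$ and $\delta(h_i,g_i)=c$. Define the \emph{trigger of $i$ on $j$} by
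\[
\tau_i^s(f):=\begin{cases}g_i(s)&\text{if }\delta(f_j,g_j)>d,\\ h_i(s)&\text{otherwise.}\end{cases}
\]
Then $\tau_i\in\Sigma_i^\prec$, and $h,g\in\ch_i^t(\tau_i)$ for all $t$.
\end{lemma}
\begin{proof}
If $s\in c$, the two cases prescribe the same action. If $s\notin c$, then $d\le c\le T_{<s}$. Since $T_{<s}$ is not a limit cut, (R1) gives $d<T_{<s}$, so $f^s$ decides which case applies. Thus $\tau_i$ is a strategy. It does not depend on $f_i$, so it satisfies Axiom \ref{ax:trace}. The first case applies to $g$ and the second to $h$, so both belong to $\ch_i^t(\tau_i)$.

Let $f,f'\in\ch_i^t(\tau_i)$ agree before $t$, with $f_i\ne f'_i$. The first case applies to exactly one of them, so $\delta(f_j,f'_j)\le d$. Also $\delta(f_i,f'_i)\ge c$. Now (R2) gives Axiom \ref{ax:cause}.
\end{proof}

Call $\sigma_i$ \emph{determinate} if $\sh_i^t(h)\cap\ch_i^t(\sigma_i)$ is a singleton for all $t$ and $h$. This set equals $\sh^t(h)\cap\ch^t(\sigma)$ when each $j\ne i$ plays the open-loop strategy with path $h_j$. Hence, if a well-posed restriction admits all open-loop strategies, every strategy that it admits is determinate.

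\begin{lemma}\label{lem:causal}
Let $h,g\in\ch_i^t(\sigma_i)$ with $h^t=g^t$, and let $c$ be a cut on which $h_{-i}$ and $g_{-i}$ agree.
\begin{enumerate}[(a)]
\item If $\delta(h_i,g_i)=c\ne T$, then $c$ is a limit cut.
\item If $T$ is complete and $\sigma_i$ is determinate, then $\delta(h_i,g_i)\ge c$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Otherwise $c=T_{<s}$ for some $s$, and $h_i(s)\ne g_i(s)$. Then $s\ge t$ and $h^s=g^s$, so $h_i(s)=\sigma_i^s(h)=\sigma_i^s(g)=g_i(s)$. This is a contradiction.

(b) The claim is trivial if $t\notin c$, and it follows from determinacy if $c=T$. In the remaining case let $s:=\inf(T\setminus c)$. Then $s\ge t$ and $T_{<s}\le c\le T_{\le s}$. Take $f\in\sh_i^s((h_i,g_{-i}))\cap\ch_i^s(\sigma_i)$. Since $f^s=h^s$, the history $f$ also follows $\sigma_i$ on $[t,s)$. Thus $f\in\sh_i^t(g)\cap\ch_i^t(\sigma_i)$, and determinacy gives $f=g$. Hence $g^s=h^s$, and consequently $g_i(s)=h_i(s)$.
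\end{proof}

For $u,v\in H_j$, let $\theta_{u,v}:H_j\to H_j$ interchange the actions $u(s)$ and $v(s)$ at each time $s$. It is an involution that preserves $\delta$ and sends $u$ to $v$.

\begin{lemma}\label{lem:rename}
If $x,y,x',y'\in H_j$ and $\delta(x,y)=\delta(x',y')$, then some $\delta$-preserving bijection of $H_j$ sends $x$ to $x'$ and $y$ to $y'$.
\end{lemma}
\begin{proof}
After applying $\theta_{x,x'}$ to $x$ and $y$, we may assume that $x=x'$. We may also assume that $c:=\delta(x,y)\ne T$. Let
\[
W:=\{w:\delta(w,y)>c\text{ or }\delta(w,y')>c\}.
\]
Then $x\notin W$ and $\theta_{y,y'}(W)=W$. Let $\psi$ equal $\theta_{y,y'}$ on $W$ and the identity elsewhere. If $w\in W$ and $v\notin W$, then $\delta(w,v)\le c$, and $w$ agrees with $x$ on $c$. So $\delta(w,v)=\min\{c,\delta(x,v)\}$, which does not depend on $w$. Hence the bijection $\psi$ preserves $\delta$, fixes $x$ and sends $y$ to $y'$.
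\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Clearly (i) implies (ii). We first show that (iii) implies (i). Assume (iii), and fix $\sigma\in\Sigma^\prec$, $t\in T$ and $h\in H$.

\paragraph{Existence}
Let $X:=\sh^t(h)$, which is a product of balls. For $x\in X$, the set $\sh_i^t(x)\cap\ch_i^t(\sigma_i)$ is nonempty by Axiom \ref{ax:trace} and has at most one member by Axiom \ref{ax:cause}. Let $F_i(x)$ be the path of $i$ in that member. Axiom \ref{ax:cause}, applied to $(F_i(x),x_{-i})$ and $(F_i(y),y_{-i})$, shows that whenever $F_i(x)\ne F_i(y)$, there is $j$ with
\begin{equation}\label{eq:cause}
x_j\ne y_j\quad\text{and}\quad(j,\delta(x_j,y_j))\prec(i,\delta(F_i(x),F_i(y))).
\end{equation}
It suffices to find $x\in X$ with $F_i(x)=x_i$ for all $i$.

For $K\subseteq N$, a \emph{$K$-box} is a product of balls $B=\prod_jB_j\subseteq X$ such that
\begin{itemize}
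\item $B_j$ is a singleton for every $j\in K$, and
\item $F_j(B)\subseteq B_j$ for every $j\notin K$.
\end{itemize}
By Lemma \ref{lem:balls}(a), the intersection of a nonempty chain of $K$-boxes is a $K$-box. By Zorn's lemma, every $K$-box contains a minimal one. Say that an event $(i,c)$ \emph{occurs in} $B$ if $c=\delta(b,b')$ for some $b,b'\in B_i$. This forces $i\notin K$.

\begin{lemma}\label{lem:descent}
If an event $(i,c)$ occurs in a minimal $K$-box $B$, then some event $(j,d)\prec(i,c)$ occurs in a minimal $(K\cup\{i\})$-box.
\end{lemma}
\begin{proof}
Take $b,b'\in B_i$ with $\delta(b,b')=c$. Replacing $B_i$ by $\{b\}$ gives a $(K\cup\{i\})$-box. Let $M$ be a minimal one inside it. Suppose that no event $(j,d)\prec(i,c)$ occurs in $M$. We will contradict the minimality of $B$.

Fix $a\in F_i(M)\subseteq B_i$. By \eqref{eq:cause} and (R2),
\begin{equation}\label{eq:close}
\delta(F_i(x),a)>c\quad\text{for all }x\in M.
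\end{equation}
Put $e:=\min\{c,\delta(a,b)\}$. Let $R$ be the set of events $\alpha$ for which there is a finite chain $(i,e)\prec\dots\prec\alpha$ with at least one step. By (R2), if $(j,d)\in R$ and $d\le d'<T$, then $(j,d')\in R$. There is no cycle, so $(i,e)\notin R$. Therefore
\begin{equation}\label{eq:later}
(i,d)\in R\quad\text{implies}\quad d>e.
\end{equation}

For $j\ne i$, write $u\approx_jv$ if $u=v$ or $(j,\delta(u,v))\in R$. This is a threshold equivalence. Define $B':=\prod_jB'_j$ by
\begin{align*}
B'_i&:=\{u\in B_i:\delta(u,a)>e\},\\
B'_j&:=\{u\in B_j:u\approx_jv\text{ for some }v\in M_j\}\qquad(j\ne i).
\end{align*}
We have $a\in B'_i$ and $M_j\subseteq B'_j$ for $j\ne i$. So these sets are balls by Lemma \ref{lem:balls}(b). They are singletons for $j\in K$.

Let $y\in B'$. Choose $x\in M$ with $x_j\approx_jy_j$ for all $j\ne i$. Since $x_i=b$, we have $\delta(x_i,y_i)\ge e$. Suppose that $F_l(x)\ne F_l(y)$ for some player $l$. The cause supplied by \eqref{eq:cause} either belongs to $R$ or has the form $(i,d)$ with $d\ge e$. In the latter case (R2) lets us replace it by $(i,e)$. In both cases,
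\begin{equation}\label{eq:inR}
(l,\delta(F_l(x),F_l(y)))\in R.
\end{equation}
Now let $l\notin K$. Then $F_l(y)\in B_l$, and we check that $F_l(y)\in B'_l$.
\begin{itemize}
\item If $l\ne i$, then $F_l(y)\approx_lF_l(x)$ by \eqref{eq:inR}, and $F_l(x)\in M_l$.
\item If $l=i$, then $\delta(F_i(x),F_i(y))>e$ by \eqref{eq:later} and \eqref{eq:inR}. Together with \eqref{eq:close}, this gives $\delta(F_i(y),a)>e$.
\end{itemize}

Thus $B'$ is a $K$-box inside $B$, so $B'=B$. In particular $b,b'\in B'_i$. This gives $\delta(a,b)>e$ and $c=\delta(b,b')>e$, contrary to the definition of $e$.
\end{proof}

The set $X$ is an $\emptyset$-box, so there is a minimal $\emptyset$-box $B$. Suppose that an event $(i_0,c_0)$ occurs in it. Repeated use of Lemma \ref{lem:descent} gives events
\[
(i_0,c_0)\succ(i_1,c_1)\succ\cdots
\]
such that $(i_n,c_n)$ occurs in a minimal $\{i_0,\dots,i_{n-1}\}$-box. The players $i_n$ are therefore distinct, and we have a regress, contrary to (iii). So no event occurs in $B$. Hence $B=\{x\}$ for some $x$, and $F_i(x)=x_i$ for all $i$.

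\paragraph{Uniqueness}
Suppose that $f\ne g$ both belong to $\sh^t(h)\cap\ch^t(\sigma)$. Consider the events $(i,\delta(f_i,g_i))$ with $f_i\ne g_i$. By Axiom \ref{ax:cause}, each has a predecessor among them, so they contain an infinite descending sequence. If a player appears twice in the sequence, then so does that player's event, and there is a cycle. Otherwise the sequence is a regress. Both contradict (iii).

\paragraph{Necessity}
It remains to show that (ii) fails if (iii) fails. Take a regress or a shortest cycle. By (R1), all cuts on a cycle are equal, so a shortest cycle visits each of its players once. In either case we obtain a nonempty set $I\subseteq N$, events $(i,c_i)$ for $i\in I$, and a map $p:I\to I$ with $(p(i),c_{p(i)})\prec(i,c_i)$.

Choose $h,g\in H$ with $\delta(h_i,g_i)=c_i$ for $i\in I$ and $h_i=g_i$ for $i\notin I$. Give each $i\in I$ the trigger on $p(i)$, and each $i\notin I$ the open-loop strategy with path $h_i$. By Lemma \ref{lem:trigger}, this tuple belongs to $\Sigma^\prec$, and the distinct histories $h$ and $g$ are both $0$-consistent with it. \qed

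\section{Proof of Corollary \ref{cor:network}}\label{app:network}

Suppose that there is no ray. Define $(j,d)\prec(i,c)$ by $j\in O_i$ and $d<c$. This reaction relation has no cycle and no regress. By Theorem \ref{thm:main}, it suffices to verify Axiom \ref{ax:cause} for $\prec$ when $\sigma_i\in\Sigma_i^*$ is local. Given $t,h,g$ as in that axiom, replace $g_j$ by $h_j$ for all $j\notin O_i\cup\{i\}$. By locality, the new history still belongs to $\ch_i^t(\sigma_i)$. Axiom \ref{ax:cause} for $\prec^*$ now supplies a cause whose player lies in $O_i$.

Suppose that $i_0,i_1,\dots$ is a ray. Since $T$ is not well ordered, there are times $t_0>t_1>\cdots$. Let $h$ be a constant history. Let $g$ differ from $h$ only in that each $i_n$ plays a second fixed action from $t_n$ on. Then $\delta(h_{i_n},g_{i_n})=T_{<t_n}$, and $(i_{n+1},T_{<t_{n+1}})\prec^*(i_n,T_{<t_n})$. Give $i_n$ the trigger on $i_{n+1}$, and let the other players play their constant paths in $h$. These strategies are local. By Lemma \ref{lem:trigger}, they are admitted by $\Sigma^*$, and both $h$ and $g$ are $0$-consistent with them. \qed

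\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\paragraph{Part (a)}
A renaming $\phi$ preserves $\delta$, maps $\sh_i^t(h)$ onto $\sh_i^t(\phi(h))$, and maps $\ch_i^t(\sigma_i)$ onto $\ch_i^t(\phi\sigma_i)$. So it preserves both axioms, and $\Sigma^\rho$ is neutral. A cycle of $\prec_\rho$ would have a constant cut $c$ and would give a cycle of $<_c$. There is no regress because $N$ is finite. By Theorem \ref{thm:main}, $\Sigma^\rho$ is well posed.

Let $\Gamma\supseteq\Sigma^\rho$ be well posed, and let $\sigma_i\in\Gamma_i$. Then $\sigma_i$ is determinate, so it satisfies Axiom \ref{ax:trace}. Suppose that $t,h,g$ violate Axiom \ref{ax:cause} for $\prec_\rho$, and put $c:=\delta(h_i,g_i)$. No player $j$ has $\delta(h_j,g_j)<c$, so $c$ is a limit cut by Lemma \ref{lem:causal}(a).

For each $j\ne i$ with $h_j\ne g_j$, either $\delta(h_j,g_j)>c$, or $\delta(h_j,g_j)=c$ and $i<_cj$. In both cases $(i,c)\prec_\rho(j,\delta(h_j,g_j))$. Give each such $j$ the trigger on $i$, and each remaining opponent $j$ the open-loop strategy with path $h_j$. Together with $\sigma_i$, these form a tuple in $\Gamma$ with two $t$-consistent histories $h,g\in\sh^t(h)$. This contradiction shows that $\Gamma=\Sigma^\rho$.

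\paragraph{Part (b)}
A restriction contained in a well-posed one is well posed, which gives sufficiency. Conversely, let $\Gamma$ be well posed. Renaming constant strategies by the maps $\theta_{u,v}$ shows that $\Gamma$ admits all open-loop strategies. So every strategy that it admits is determinate.

For $j\ne i$ and $c\ne T$, write $j\to_ci$ if there are $\sigma_i\in\Gamma_i$, $t\in T$ and $h,g\in\ch_i^t(\sigma_i)$ such that
\[
h^t=g^t,\qquad\delta(h_i,g_i)=\delta(h_j,g_j)=c,\qquad h_l=g_l\ \text{ for all }l\notin\{i,j\}.
\]

We use the following operation. Let $\sigma_i\in\Gamma_i$, $f\in\ch_i^t(\sigma_i)$ and $T_{<t}\le c<T$. Replace the path of one opponent $j$ by a path $f'_j$ with $\delta(f_j,f'_j)\ge c$. Then recompute the path of $i$ from $t$ on, by determinacy, to obtain $f'\in\ch_i^t(\sigma_i)$. Lemma \ref{lem:causal}(b) gives $\delta(f_i,f'_i)\ge\delta(f_j,f'_j)\ge c$. Hence
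\begin{equation}\label{eq:step}
\delta(f_i,f'_i)>c,\quad\text{unless }\delta(f_j,f'_j)=c\text{ and }j\to_ci.
\end{equation}

\emph{Step 1: $\to_c$ has no cycle.}
Otherwise take a shortest cycle. Let $I$ be its set of players, and let $p(i)\to_ci$ be its arrow into $i$. No $l\in I\setminus\{p(i)\}$ satisfies $l\to_ci$, since that would give a shorter cycle. Fix $x,y\in H$ with $\delta(x_l,y_l)=c$ for $l\in I$ and $x_l=y_l$ for $l\notin I$.

For $i\in I$, let $\sigma_i,t_i,h,g$ witness $p(i)\to_ci$. Then $T_{<t_i}\le c$. For each $l\in I\setminus\{i,p(i)\}$ in turn, apply the operation to $g$, choosing the new $g_l$ so that $\delta(h_l,g_l)=c$. By \eqref{eq:step}, each application leaves $g_i$ unchanged on some cut larger than $c$, so $\delta(h_i,g_i)$ remains $c$. In the end $\delta(h_l,g_l)=\delta(x_l,y_l)$ for all $l\in N$.

By Lemma \ref{lem:rename}, some renaming $\phi$, depending on $i$, sends $h$ to $x$ and $g$ to $y$. Thus $\phi\sigma_i\in\Gamma_i$ and $x,y\in\ch_i^{t_i}(\phi\sigma_i)$. Give these strategies to the players in $I$, and give each $l\notin I$ the open-loop strategy with path $x_l$. For $t:=\max_{i\in I}t_i$, the distinct histories $x$ and $y$ are $t$-consistent and satisfy $x^t=y^t$. This contradicts well-posedness.

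\emph{Step 2: construction of the ranking.}
By Step 1, for each limit cut $c$ we can extend $\to_c$ to a strict total order $<_c$ on $N$. Let $\rho$ be this ranking. Take $\sigma_i\in\Gamma_i$ and $t,h,g$ as in Axiom \ref{ax:cause}, and put $c:=\delta(h_i,g_i)$. If $\delta(h_j,g_j)<c$ for some $j$, we have the required cause.

Otherwise $c$ is a limit cut by Lemma \ref{lem:causal}(a). Starting from $h$, use the operation to replace $h_j$ by $g_j$ for one opponent after another. By determinacy, this finite process ends at $g$. Since $\delta(h_i,g_i)=c$, the inequality in \eqref{eq:step} fails at some step. So some $j$ satisfies $\delta(h_j,g_j)=c$ and $j\to_ci$, and then $(j,c)\prec_\rho(i,c)$. Hence $\Gamma\subseteq\Sigma^\rho$.

\paragraph{Part (c)}
Sufficiency holds because $\Sigma^*\subseteq\Sigma^\rho$. Let $\Gamma$ be well posed. If $j\to_ci$, interchanging $i$ and $j$ gives $i\to_cj$, contrary to Step 1. So every relation $\to_c$ is empty, and the second case of Step 2 cannot arise. Hence $\Gamma\subseteq\Sigma^*$. \qed

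\section{Proof of Theorem \ref{thm:core}}\label{app:core}

\paragraph{Part (a)}
Let $\Gamma\in\mathcal M$ and $i\in N$. We show that replacing $\Gamma_i$ by $\Gamma_i\cup\Sigma_i^*$ preserves well-posedness. Maximality then gives $\Sigma_i^*\subseteq\Gamma_i$. If $N=\{i\}$, the claim follows from Theorem \ref{thm:main}.

Otherwise, let $\sigma_i\in\Sigma_i^*$ and $\sigma_j\in\Gamma_j$ for $j\ne i$. Merge the opponents of $i$ into one player $m$, with action set $\prod_{j\ne i}A_j$ and strategy $\sigma_m:=\sigma_{-i}$. This does not change the consistent histories. In the two-player game, let $\rho$ rank $i$ before $m$ at every limit cut.
\begin{itemize}
\item We have $\sigma_i\in\Sigma_i^\rho$, because $\delta(h_m,g_m)\le\delta(h_j,g_j)$ for each $j\ne i$.
\item The strategy $\sigma_m$ is determinate, because $\Gamma$ is well posed and admits every open-loop strategy of $i$. Let $h,g\in\ch_m^t(\sigma_m)$ with $h^t=g^t$ and $h_m\ne g_m$. By Lemma \ref{lem:causal}, $\delta(h_i,g_i)\le\delta(h_m,g_m)$, with equality only at a limit cut. So $\sigma_m\in\Sigma_m^\rho$.
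\end{itemize}
By Theorem \ref{thm:main}, $(\sigma_i,\sigma_m)$ has exactly one consistent history in every subgame. This proves the claim.

If $N$ is finite, every $\Sigma^\rho$ belongs to $\mathcal M$ by Theorem \ref{thm:finite}(a). When $\rho$ always ranks $i$ first, $\Sigma_i^\rho=\Sigma_i^*$. Hence $\bigcap\mathcal M=\Sigma^*$.

\paragraph{Part (b)}
If $N$ is finite, we have just seen that $\mathcal M\ne\emptyset$. If $T$ is well ordered, transfinite recursion gives every strategy tuple a unique history in every subgame, so $\prod_i\Sigma_i\in\mathcal M$.

Suppose that $N$ is infinite and $T$ is not well ordered. The network $O_i=N\setminus\{i\}$ has a ray, so $\Sigma^*$ is not well posed by Corollary \ref{cor:network}. No well-posed restriction can then contain $\Sigma^*$, and (a) gives $\mathcal M=\emptyset$. \qed

\section{Proof of Proposition \ref{prop:weaker}}\label{app:weaker}

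Suppose that $t,h,g$ violate Axiom \ref{ax:cause} for $\prec^*$. Then $h$ and $g$ agree on $c:=\delta(h_i,g_i)$, which is a limit cut by Lemma \ref{lem:causal}(a). Let $s:=\inf(T\setminus c)$. Then $s\ge t$ and $c=T_{\le s}$. In particular $h,g\in\ch_i^s(\sigma_i)$, $h^s=g^s$ and $T_{>s}\ne\emptyset$. By Axiom \ref{ax:iu}, there is $r>s$ with $T_{<r}\le c$. Then $r$ is the minimum of $T\setminus c$, which is impossible for a limit cut. \qed

\section{Proof of Proposition \ref{prop:strict}}\label{app:strict}

\paragraph{Part (a)}
Fix $j\ne i$ and a constant history $h$. Let $g$ differ from $h$ only in that $j$ plays another action at time $1$, and $i$ plays another action at the times $1+1/n$ for $n\ge1$. Then
\[
\delta(h_j,g_j)=[0,1)<[0,1]=\delta(h_i,g_i).
\]
By Lemma \ref{lem:trigger}, the trigger $\tau_i$ on $j$ belongs to $\Sigma_i^*$, and $h,g\in\ch_i^1(\tau_i)$. This pair violates Axiom \ref{ax:iu} at $t=1$. The sets $\{1+1/n\}$ are maximal connected sets on which $g_i$ is constant, and none of them is earliest. So Axiom \ref{ax:wo} fails too.

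\paragraph{Part (b)}
Take the tuple constructed from a ray in Appendix \ref{app:network}, for the network $O_i=N\setminus\{i\}$. It has two $0$-consistent histories, and its strategies satisfy Axiom \ref{ax:trace}. A player who follows one of them from $t$ on changes action at most once in $T_{\ge t}$, so Axiom \ref{ax:wo} holds.

Axiom \ref{ax:iu} is clear for the constant strategies. Consider player $i_n$. If $t<t_n$, the prescribed action on $[t,t_n)$ is the same for all histories. If $t\ge t_n$, the history before $t$ already decides which case of the trigger applies. So Axiom \ref{ax:iu} holds in both cases. \qed

\end{document}
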